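# Constant-factor compression of directed graphs via diffusive transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the compression of a strongly connected graph, directed or not, to at most $k$ vertices. Mass is transported to the retained set $S$, and it splits at each vertex in proportion to the edge weights. One matrix then records the optimal transport cost for all priors and edge costs. It is also the error of the Kron reduction onto $S$. We control all singular values of this matrix, weighted by node importance, at once. Given bounds $t_1\ge\dots\ge t_n>0$ that some set of at most $k$ vertices meets, a deterministic polynomial-time algorithm finds at most $k$ vertices with $\sigma_j\le C\,t_{\lceil j/5\rceil}$ for every $j$. The constant $C$ is absolute, though large. This gives a constant-factor approximation in every unitarily invariant norm, with no extra vertices. For the largest eigenvalue of the same matrix, no constant factor is possible on directed graphs unless P = NP.

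## 1 Introduction

A compressed graph stands in for the original in later tasks, many of which are unknown when it is built. Spectral methods prepare for these tasks by preserving the Laplacian or its inverse [2, 3]. Garg and Jaakkola [1] objected that such methods disregard information about the nodes and seldom optimize their stated objective. They proposed to keep $k$ vertices to which a prior $\rho_0$ can be transported cheaply. Their model allows directed edges, and they solve it through a Boolean relaxation. They give a condition for exactness but no approximation ratio. On directed graphs, the unpenalized problem is asymmetric $k$-median, which encodes set cover and has no constant ratio unless P = NP.

We add one constraint to their transport problem: mass leaving a vertex splits as a random walk does. The optimal cost then becomes a bilinear form in the prior and the edge costs. Its matrix is the inverse of the Laplacian grounded at $S$, so the transport and spectral objectives concern the same object. Let $K_S$ be this matrix weighted by node importance. We ask how to make its singular values small.

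Earlier work on this matrix concentrates on undirected graphs and on one criterion at a time. The trace is NP-hard to minimize and is supermodular, so greedy selection nearly maximizes its *decrease* [6, 7, 8]. A ratio for the trace itself is stated in [6], but the theorem invoked there bounds only the decrease. Greedy has no such ratio: on a star whose three leaves are large tight clusters, it spends one of three vertices on the hub. Other work treats convex relaxations and noisy observations [9, 10], the sum and maximum of the diagonal [11], the extreme eigenvalue [12], and a cut analogue [13]. Fornace and Lindsey [14] show that the trace and operator norms control the dynamics of a compressed reversible chain. General column selection compares with the best low-rank approximation, and loses a factor $k+1$ in trace [15]. We know of no earlier constant-factor guarantee for general unitarily invariant norms or for the whole sequence of singular values, even on undirected graphs.

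Three difficulties arise. First, $K_S$ is not symmetric, so the usual semidefinite arguments for monotonicity and convexity do not apply. We count its large singular values with a symmetric matrix that depends on $S$ only through hitting probabilities. Second, an exact budget leaves no room to spend two vertices on a nearly isolated part of the graph that needs one. We serve these parts with a seed set before relaxing. Third, one rounding must work at every scale. We round against a quantity that involves no scale: the fractional mass a walk visits before it is absorbed.

**Our contributions.** For diffusive transport on any strongly connected graph, with arbitrary node importance and an arbitrary set of eligible vertices, we do the following.

1. We give a convex relaxation for the number of singular values above a threshold (sections 3.1 and 3.2).
2. We match any attainable sequence of singular values with at most $k$ vertices, up to a constant in value and a factor 5 in index (Theorem 6).
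3. We compute one polynomial-size list that contains a constant-factor approximation for every unitarily invariant norm (Theorem 7).
4. We show that a constant loss is necessary, and that eigenvalues cannot replace singular values, unless P = NP (Theorem 8).

Our constants are far too large to be practical, and we report no experiments.

## 2 Diffusive transport for general edges

Let $V$ have $n\ge2$ vertices, and let the weights $a(u,v)\ge0$, $u\ne v$, define a strongly connected graph. An undirected edge is a pair of opposite arcs. We assume that the weights are *balanced*: $\sum_v a(u,v)=\sum_v a(v,u)$ for all $u$.

Balance is a normalization. If the random walk on the given graph has transition matrix $P$ and stationary distribution $\pi$, then $a(u,v)=\pi(u)P(u,v)$ is balanced and splits mass in the same proportions. Undirected weights are already balanced. The Laplacian $L=\operatorname{diag}(a\mathbf 1)-a$ satisfies $L\mathbf 1=L^\top\mathbf 1=\mathbf 0$.

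Write $M[U]$ for the principal submatrix of $M$ on $U$. For nonempty $S$, let $G_S$ be $L[V\setminus S]^{-1}$ padded with zeros. A flow $J$ is *diffusive* if $J(u,v)=x(u)a(u,v)$ for some $x\ge0$. For edge costs $c\ge0$, put $\bar c(u)=\sum_v a(u,v)c(u,v)$. Our first statement is a form of the conservation equation for stopping rules of Lovász and Winkler [4]. All proofs are in the supplementary material.

**Theorem 1.** *Let $\rho$ be a distribution on $V$. The least cost $\sum_e c(e)J(e)$ of a diffusive flow from $\rho$ to a distribution supported on $S$ is $\rho^\top G_S\bar c$.*

As the compressed graph we take the Kron reduction [5], whose Laplacian is the Schur complement of $L$ onto $S$. If $Lf=g$, block elimination shows that $f|_S$ solves the reduced system and that $f$ differs from the harmonic extension of $f|_S$ by $G_Sg$. Thus $G_S$ is also the error made by solving Laplacian systems on the compressed graph.

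Let $w=\rho_0$ be a distribution of node importance, with zeros allowed, and let $W=\operatorname{diag}(w)$. Define
$$K_S=W^{1/2}G_SW^{1/2},$$
with singular values $\sigma_1(K_S)\ge\dots\ge\sigma_n(K_S)$. This is the form of Theorem 1 when $\rho$ and $\bar c$ are measured by their densities in $L^2(w)$. In particular, $\sigma_1$ is the worst normalized transport cost over all priors and edge costs that have such densities.

## 3 Graph compression

We are given eligible vertices $V_0\subseteq V$ and a budget $1\le k\le|V_0|$. A set is *admissible* if it is a nonempty subset of $V_0$ of size at most $k$. Inputs are rational, and running times refer to their bit length.

### 3.1 Symmetric characterization of the singular values

Consider the continuous-time walk with jump rates $a$. A *sink* $Z$ is one of two things.

- It may be a nonempty set, which absorbs the walk on arrival.
- It may be a nonzero vector $q\ge0$, which absorbs the walk at rate $q(v)$ while it is at $v$. In this case $G_q=(L+\operatorname{diag}q)^{-1}$.

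Let $H_Z$ be the absorption time. In both cases, $G_Z(x,v)$ is the expected time spent at $v$ before $H_Z$ by the walk from $x$. Put $K_Z=W^{1/2}G_ZW^{1/2}$, and let $n_Z(t)$ count its singular values larger than $t$.

For a scale $\tau>0$, a separate clock rings at rate $w(v)/\tau$ while the walk is at $v$. Let $T_\tau$ be its first ring, and define
$$G^\tau=(L+W/\tau)^{-1},\qquad r_\tau(v)=G^\tau(v,v),\qquad p^\tau_Z(x)=\mathbb P_x(H_Z<T_\tau).$$
Note that $r_\tau(v)$ is nondecreasing in $\tau$. On the coordinates in the support of $w$, define the symmetric matrix
$$\Lambda^\tau_Z=I-\frac1{2\tau}W^{1/2}\bigl(G^\tau+(G^\tau)^\top\bigr)W^{1/2}+\operatorname{diag}(p_Z^\tau).$$
Only the last term depends on the sink. Let $\nu(\Lambda,\theta)$ count the eigenvalues of $\Lambda$ smaller than $\theta$. Call a proper subset $U\subset V$ *$\tau$-fast* if $K_{V\setminus U}$ has spectral radius less than $\tau$.

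**Theorem 2.** *For every sink $Z$ and scale $\tau$, we have $\Lambda_Z^\tau\succeq\operatorname{diag}(p_Z^\tau)$, and:*

*(a) $n_Z(5\tau/\theta)\le\nu(\Lambda_Z^\tau,\theta)$ for $0<\theta\le1$.*

*(b) $\nu(\Lambda^\tau_Z,1/12)\le n_Z(\tau)$.*

*(c) If $O$ is a nonempty set, then any family of disjoint subsets of $V\setminus O$ has at most $n_O(\tau)$ members that are not $96\tau$-fast.*

Singular values were used as relaxation times of nonreversible chains by Chatterjee [16]. Enlarging a set increases its hitting probabilities, so (a) and (b) give an approximate monotonicity:
$$n_Y(60\tau)\le n_X(\tau)\qquad\text{whenever }\emptyset\ne X\subseteq Y.\tag{1}$$

### 3.2 Scaled Boolean relaxations

For a fractional selection $\epsilon\in\mathbb R_{\ge0}^V$, let $\Lambda^\tau[\epsilon]=\Lambda^\tau_q$ with $q(v)=\epsilon(v)/r_\tau(v)$. If $\epsilon=0$, take $p_q^\tau=0$. Define
$$\phi_\tau(\epsilon)=\operatorname{tr}\bigl(I-24\Lambda^\tau[\epsilon]\bigr)_+,$$
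the sum of the positive eigenvalues of $I-24\Lambda^\tau[\epsilon]$.

This construction adapts the Boolean relaxations of [1, 17]. On an undirected graph, Thomson's principle gives
$$\rho^\top G_q\rho=\min\ \sum_e \frac{J(e)^2}{a(e)}+\sum_v\frac{\rho_1(v)^2}{q(v)},\tag{2}$$
where the minimum is over distributions $\rho_1$ and unrestricted flows $J$ from $\rho$ to $\rho_1$. For $q=2\epsilon/\lambda$, the last term is the relaxed penalty $\frac\lambda2\|\rho_1\|^2$ of [1]. We replace the coefficient $\lambda/2$ by $r_\tau(v)$.

Two quantities tell us when a set $X$ can replace $\epsilon$. One is $R(v,X)=G_X(v,v)$, which is the effective resistance on undirected graphs. The other is the *exposure*
$$\operatorname{ex}(\epsilon,X)=\max_x\sum_v\epsilon(v)\,\mathbb P_x(H_v<H_X).$$
We use the conventions $H_\emptyset=\infty$ and $R(v,\emptyset)=\infty$.

**Theorem 3.** *Let $X$ be a nonempty set.*

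*(a) The function $\phi_\tau$ is convex and $24n$-Lipschitz in $\ell_1$.*

*(b) $\phi_\tau(\mathbf 1_X)\le\nu(\Lambda^\tau[\mathbf 1_X],1/24)\le n_X(\tau)$.*

*(c) Let $\epsilon\neq0$ and $\alpha,\beta\ge1$. If $\operatorname{ex}(\epsilon,X)\le\alpha$, and $R(v,X)\le\beta r_\tau(v)$ on the support of $\epsilon$, then*
$$n_X(7\cdot10^5\alpha\beta\tau)\le\nu(\Lambda^\tau[\epsilon],1/48).$$

### 3.3 Seeding and rounding

Fix targets $t_1\ge\dots\ge t_n>0$. An admissible set $O$ *meets* them if $\sigma_i(K_O)\le t_i$ for all $i$. Put
$$N(\tau)=|\{i:t_i>\tau/96\}|,$$
so that $n_O(\tau/96)\le N(\tau)$ for such a set.

Let $\tau_{\min}$ be the largest power of two not exceeding $t_n$. Let $\tau_{\max}$ be the smallest power of two that is at least both $96t_1$ and $\max_{u,v}R(u,\{v\})$. The set $\mathcal T$ of powers of two in $[\tau_{\min},\tau_{\max}]$ has polynomial size.

The next theorem constructs a seed set that accounts for all but a controlled number of the vertices of $O$. It plays the role of filtering in $k$-median [18]. Its proof uses a determinant search, as in rank-revealing factorizations [20], to find points resembling the metastable points of [19].

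**Theorem 4.** *In polynomial time one can compute a scale $\tau_*\in\mathcal T$, an admissible set $A$, and disjoint sets $D_1,\dots,D_{|A|}\subseteq V_0$ with the following properties. Let $b=k-|A|$. Let $\mathcal D$ consist of the vectors $\epsilon\ge0$ supported on $\bigcup_jD_j$ with $\epsilon(D_j)\le1$ for every $j$.*

*(a) $N(\tau_*)\le b\le N(\tau_*/2)$.*

*(b) $R(v,A)\le1368\,r_{\tau_*}(v)$ for all $v\in V_0$.*

*(c) $\operatorname{ex}(\epsilon,A)\le2$ for all $\epsilon\in\mathcal D$.*

*(d) If $O$ meets the targets and $\tau\in\mathcal T$ is at most $\tau_*$, then some $O_\tau\subseteq O$ satisfies*
$$\mathbf 1_{O_\tau}\in\mathcal D,\qquad |O\setminus O_\tau|\le2b+2N(\tau),\qquad R(v,A)\le4r_\tau(v)\ \text{ for }v\in O_\tau.$$

We choose the other $b$ vertices by rounding. The recursion in the proof is reminiscent of successive sampling [21].

**Theorem 5.** *Given $y\ge0$ and an integer $b\ge1$, one can find in deterministic polynomial time a set $B$ in the support of $y$ with $|B|\le b$ and $\operatorname{ex}(y,B)\le32\|y\|_1/b$.*

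> **Algorithm 1: compression with prescribed singular values**
>
> 1. Compute $\tau_*,A,b,\mathcal D$ by Theorem 4.
> 2. Over $\epsilon'\ge0$ supported on $V_0$ with $\|\epsilon'\|_1\le4b$, and over $\epsilon''\in\mathcal D$, minimize to additive accuracy $1/4$ the convex function
> $$\max_{\tau\in\mathcal T,\ \tau\ge\tau_*}\bigl(\phi_\tau(\epsilon'+\epsilon'')-N(\tau)\bigr).$$
> 3. Round $\epsilon'$ to a set $B$ by Theorem 5. If $b=0$, take $B=\emptyset$.
> 4. Return $S=A\cup B$.

**Theorem 6.** *There is an absolute constant $C<10^{14}$ with the following property. Algorithm 1 runs in deterministic polynomial time and returns an admissible set $S$. If some admissible set meets the targets, then*
$$\sigma_j(K_S)\le C\,t_{\lceil j/5\rceil}\qquad(j=1,\dots,n).$$

To optimize a norm we enumerate rounded targets, as in minimum-norm clustering [22].

**Theorem 7.** *In deterministic polynomial time one can compute a list $\mathcal S$ of admissible sets such that, for every unitarily invariant norm,*
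$$\min_{S\in\mathcal S}\|K_S\|\le30\,C\min_{O\text{ admissible}}\|K_O\|.$$

The list does not depend on the norm, which need only be evaluated on its members.

## 4 Consequences and limits

### 4.1 Other objectives

Theorem 7 covers all Schatten and Ky Fan norms with the same constant. It also covers the maximum of several rescaled norms, and hence simultaneous requirements. Theorem 6 allows criteria that are not norms. For example, taking the first $i$ targets very large treats $i$ slow modes as outliers, and the output then has at most $5i$ outliers.

These guarantees do not follow from guarantees for the trace and operator norms. Take a star with unit weights and a hub so important that it must be kept. Before normalization, give $M+1$ leaves importance $1$ and $M^2$ leaves importance $1/M$, and set $k=M+1$. Keeping $M$ heavy leaves is optimal, with operator norm $1$, trace $M+1$ and Frobenius norm $\sqrt2$. Keeping $M$ light leaves gives operator norm $1$ and trace $2M$, but Frobenius norm above $\sqrt M$.

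Theorems 6 and 7 also hold for the penalized matrix
$$W^{1/2}\bigl(L+\operatorname{diag}(q\mathbf 1_S)\bigr)^{-1}W^{1/2},$$
for any given rates $q>0$. To see this, attach to each eligible $v$ a new leaf of importance zero by an undirected edge of weight $q(v)$, and make only these leaves eligible. Eliminating the unselected leaves gives the displayed matrix. On undirected graphs this is noisy leader selection [9, 10]. By (2), it also corresponds to the quadratic penalty of [1] with squared flow costs.

### 4.2 Hardness

**Theorem 8.** *Suppose P $\ne$ NP, $V_0=V$, and $w$ is the stationary distribution.*

*(a) No polynomial-time algorithm approximates $\min_S\sigma_1(K_S)$ within a constant smaller than $3/2$, even on undirected graphs.*

*(b) On directed graphs, no polynomial-time algorithm approximates the minimum spectral radius of $K_S$ within any constant.*

Part (a) is the familiar reduction from vertex cover [6, 12]. Part (b) explains why we use singular values on directed graphs. We do not know whether the factor 5 in the index of Theorem 6 can be removed.

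## A Supplementary Material

We use the following standard facts. The strong Markov property gives
$$G_X(x,v)=\mathbb P_x(H_v<H_X)\,R(v,X),\qquad G^\tau(x,v)\le r_\tau(v).\tag{3}$$
If $\emptyset\ne X\subseteq Y$, then $0\le G_Y\le G_X$ entrywise. By block inversion, $G_X-G_Y$ has rank at most $|Y\setminus X|$.

A *nonsingular M-matrix* has nonpositive off-diagonal entries and a nonnegative inverse. This class is closed under taking principal submatrices and adding nonnegative diagonal matrices, and its members have positive determinants. A proper subset $U$ is $\tau$-fast if and only if $(L-W/\tau)[U]$ belongs to this class [23]. In particular, fastness can be tested in polynomial time.

### Proof of Theorem 1

The flow determined by $x\ge0$ costs $x^\top\bar c$ and ends at $\rho_1=\rho-L^\top x$. Let $U=V\setminus S$. If $\rho_1$ vanishes on $U$, then $L[U]^\top x_U\ge\rho_U$, since the off-diagonal entries of $L$ are nonpositive. Hence $x\ge G_S^\top\rho$.

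The choice $x=G_S^\top\rho$ is feasible. It leaves no mass on $U$, sends none out of $S$, and conserves total mass. ∎

### Proof of Theorem 2

Let $G_Z^\tau$ record the expected occupation times before $\min(H_Z,T_\tau)$, and put $P_Z=\tau^{-1}W^{1/2}G_Z^\tau W^{1/2}$. We restrict $P_Z$ and $K_Z$ to the support of $w$, which changes no nonzero singular value. The resolvent identity $G_Z-G_Z^\tau=G_Z^\tau(W/\tau)G_Z$ gives
$$I-P_Z=(I+K_Z/\tau)^{-1}.\tag{4}$$

Define
$$m(x,y)=\frac{w(x)G^\tau(x,y)w(y)}\tau,\qquad d(x,y)=\frac{w(x)(G^\tau-G^\tau_Z)(x,y)w(y)}\tau .$$
Then $0\le d\le m$. Both marginals of $m$ equal $w$, because $L\mathbf 1=L^\top\mathbf 1=\mathbf 0$. Also $\sum_yd(x,y)=w(x)p^\tau_Z(x)$. For $z=W^{1/2}f$, with sums over pairs $(x,y)$, we obtain
$$z^\top\Lambda^\tau_Zz=\tfrac12\sum m\,(f_x-f_y)^2+\sum d\,f_x^2,\tag{5}$$
$$z^\top(I-P_Z)z=\tfrac12\sum(m-d)(f_x-f_y)^2+\tfrac12\sum d\,(f_x^2+f_y^2).$$
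The first identity shows $\Lambda_Z^\tau\succeq\operatorname{diag}(p_Z^\tau)$. Comparing the two gives
$$z^\top\Lambda_Z^\tau z\le4z^\top(I-P_Z)z.\tag{6}$$

Let $u=(I-P_Z)^\top z$. By (4), the map $z\mapsto u$ is invertible and $z=u+K_Z^\top u/\tau$. Moreover,
$$\sqrt{w(y)}\,u_y=\sum_xm(x,y)(f_y-f_x)+\sum_xd(x,y)f_x .$$
Apply Cauchy–Schwarz to each sum, and then the inequality $(\sqrt s+\sqrt t)^2\le3(s/2+t)$. Summing over $y$ gives the first inequality below, and (6) gives the second:
$$\tfrac13\|u\|^2\le z^\top\Lambda_Z^\tau z\le4\|u\|\|z\|.\tag{7}$$

(a) On a subspace of dimension $n_Z(5\tau/\theta)$, every nonzero $u$ has $\|K_Z^\top u\|>(5\tau/\theta)\|u\|$. Then $\|z\|>(4/\theta)\|u\|$, and (7) gives $z^\top\Lambda_Z^\tau z<\theta\|z\|^2$. The min–max principle proves (a).

(b) On a subspace of dimension $\nu(\Lambda_Z^\tau,1/12)$, every nonzero $z$ has $\|u\|<\|z\|/2$ by (7). Hence $\|K_Z^\top u\|=\tau\|z-u\|>\tau\|u\|$. The min–max principle proves (b).

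(c) Let $U$ be a member that is not $96\tau$-fast. The nonnegative matrix $K_{V\setminus U}$ has a unit Perron vector $z_U$, supported in $U$, with eigenvalue at least $96\tau$. Since $O\subseteq V\setminus U$, equations (4) and (6) give
$$z_U^\top\Lambda^\tau_Oz_U\le z_U^\top\Lambda^\tau_{V\setminus U}z_U\le4/97.$$
These vectors have disjoint supports, so at most two of them contribute to any term of (5). On their span, the Rayleigh quotient of $\Lambda_O^\tau$ is therefore at most $8/97<1/12$. Now apply (b). ∎

### Proof of Theorem 3

(a) Let $\ell_v$ be the time spent at $v$ before $T_\tau$ by the walk without absorption. For $q=\epsilon/r_\tau$,
$$p_q^\tau(x)=1-\mathbb E_x\exp\Bigl(-\sum_v\epsilon(v)\ell_v/r_\tau(v)\Bigr).$$
This is concave in $\epsilon$, and it is 1-Lipschitz in $\ell_1$ by (3). The claim follows from the formula $\operatorname{tr}(M)_+=\max_{0\preceq Y\preceq I}\operatorname{tr}(YM)$.

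(b) The first inequality holds because $\Lambda^\tau[\mathbf 1_X]\succeq0$. For the second, suppose that the walk reaches $v\in X$ before $T_\tau$. The time it then spends at $v$ before $T_\tau$ is exponential with mean $r_\tau(v)$. Absorption at rate $1/r_\tau(v)$ occurs during this time with probability $1/2$.

Thus $p_q^\tau\ge\frac12p_X^\tau$ for $q=\mathbf 1_X/r_\tau$. The part of $\Lambda_Z^\tau$ that does not depend on $Z$ is positive semidefinite, so $\Lambda^\tau[\mathbf 1_X]\succeq\frac12\Lambda_X^\tau$. Apply Theorem 2(b).

(c) Put $q=\epsilon/r_\tau$, $\eta=1/(24\alpha\beta)$ and $\tau'=240\tau/\eta$. By concavity, $p^\tau_{\eta q}\ge\eta p_q^\tau$, so $\Lambda^\tau_{\eta q}\succeq\eta\Lambda^\tau[\epsilon]$. Theorem 2(a) gives
$$n_{\eta q}(\tau')\le\nu(\Lambda^\tau_{\eta q},\eta/48)\le\nu(\Lambda^\tau[\epsilon],1/48).$$

By (3) and the hypotheses, $G_Xq\le\alpha\beta\mathbf 1$. Hence
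$$\mathbb P_x(H_{\eta q}<H_X)\le\eta\,(G_Xq)(x)\le1/24.$$
It follows that $p_{\eta q}^{\tau'}\le p_X^{\tau'}+1/24$. Theorem 2 at scale $\tau'$ now gives
$$n_X(120\tau')\le\nu(\Lambda_X^{\tau'},1/24)\le\nu(\Lambda_{\eta q}^{\tau'},1/12)\le n_{\eta q}(\tau').$$
Finally, $120\tau'=691200\,\alpha\beta\tau$. ∎

### Proof of Theorem 4

*Step 1: occupation times.* We claim that, for every $v$,
$$r_\tau(v)\ge\tau,\qquad r_{2\tau}(v)\le2r_\tau(v),\tag{8}$$
$$R(v,V\setminus U)\le2r_\tau(v)\quad\text{if $U$ is $\tau$-fast.}\tag{9}$$
The first bound follows from $\sum_xw(x)G^\tau(x,v)=\tau$ and (3).

For the others, take $v\in U$ and put $U'=U\setminus\{v\}$ and $M_\mu=(L+\mu W)[U']^{-1}$. Consider the Schur complement
$$g(\mu)=L(v,v)+\mu w(v)-\sum_{x,y\in U'}a(v,x)M_\mu(x,y)a(y,v).$$
The second derivative of $M_\mu$ is $2M_\mu W[U']M_\mu W[U']M_\mu$. So $g$ is concave on any interval where $M_\mu$ exists and is nonnegative. When $(L+\mu W)[U]$ is invertible, the $(v,v)$ entry of its inverse is $1/g(\mu)$.

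For $U=V$, we have $g(0)=0$ and $g(1/\tau)=1/r_\tau(v)$. Concavity on $[0,\infty)$ gives the second bound in (8).

If $U$ is $\tau$-fast, then $g$ is concave and positive on $[-1/\tau,1/\tau]$. Therefore $g(0)\ge\frac12g(1/\tau)\ge1/(2r_\tau(v))$. This is (9), which is trivial for $v\notin U$.

*Step 2: cells.* For nonempty $X\subseteq V_0$, define
$$\operatorname{cov}_\tau(X)=\max_{v\in V_0}\frac{R(v,X)}{r_\tau(v)},\qquad \operatorname{sep}_\tau(X)=\min_{s\in X}\frac{R(s,X\setminus\{s\})}{r_\tau(s)}.$$
Let $h_s(x)$ be the probability that the walk from $x$ first meets $X$ at $s$. The *cells* $C_s=\{x:h_s(x)>1/2\}$ are disjoint, and $C_s\cap X=\{s\}$. If $|X|=1$, the only cell is $V$.

Suppose $|X|\ge2$. After leaving $C_s$, the walk returns to $s$ before meeting $X\setminus\{s\}$ with probability at most $1/2$. Splitting the time spent at $s$ at the first exit gives
$$R(s,V\setminus C_s)\ge\tfrac12R(s,X\setminus\{s\}).\tag{10}$$
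A set $Y$ smaller than $X$ misses some cell, so
$$\operatorname{sep}_\tau(X)\le2\operatorname{cov}_\tau(Y)\qquad\text{if }1\le|Y|<|X|.\tag{11}$$

*Step 3: choosing the scale.* Fix $\tau\in\mathcal T$ and put
$$\operatorname{vol}(X)=\frac{\det L[V\setminus X]}{\prod_{s\in X}r_\tau(s)}.$$
By Cramer's rule, adding $v\notin X$ multiplies the volume by $R(v,X)/r_\tau(v)$.

Start with arbitrary sets $X_j\subseteq V_0$ of sizes $j=1,\dots,|V_0|$. Replace $X_j$ by a one-vertex extension of $X_{j-1}$ within $V_0$, or by a one-vertex deletion from $X_{j+1}$, whenever this more than doubles its volume. All volumes are positive rationals of polynomial bit length, so the process stops after polynomially many steps. The final sets $X_j^\tau$ satisfy
$$\operatorname{cov}_\tau(X^\tau_j)\le2\,\frac{\operatorname{vol}(X^\tau_{j+1})}{\operatorname{vol}(X^\tau_j)}\le4\operatorname{sep}_\tau(X^\tau_{j+1}).\tag{12}$$

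Let $j(\tau)\ge1$ be the largest $j$ such that $\operatorname{sep}_\tau(X_i^\tau)\ge16$ for all $i\le j$. Then $\operatorname{cov}_\tau(X^\tau_{j(\tau)})\le64$. This follows from (12), or trivially if $j(\tau)=|V_0|$.

At $\tau_{\max}$ we have $N=0$, and $j=1$ by (8). At $\tau_{\min}$ we have $N=n$. Hence some consecutive scales satisfy
$$j(2\tau)+N(2\tau)\le k<j(\tau)+N(\tau).$$
Let $Y=X^{2\tau}_{j(2\tau)}$. There are two cases.

- If $k-j(2\tau)\le N(\tau)$, take $\tau_*=2\tau$ and $X=Y$.
- Otherwise $i=k-N(\tau)$ satisfies $j(2\tau)<i<j(\tau)$. Take $\tau_*=\tau$ and $X=X^\tau_i$. By (12), (11) and (8),
$$\operatorname{cov}_\tau(X)\le4\operatorname{sep}_\tau(X_{i+1}^\tau)\le8\operatorname{cov}_\tau(Y)\le16\operatorname{cov}_{2\tau}(Y)\le1024.$$

In both cases,
$$\operatorname{sep}_{\tau_*}(X)\ge16,\qquad\operatorname{cov}_{\tau_*}(X)\le1024,\qquad N(\tau_*)\le k-|X|\le N(\tau_*/2).$$
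From now on, cells refer to this set $X$. By (10),
$$R(s,V\setminus C_s)\ge8r_{\tau_*}(s).\tag{13}$$

*Step 4: anchors.* Call $v\in C_s\cap V_0$ an *anchor* if $C_s\setminus\{v\}$ is $\tau_*$-fast. The sets $D_j$ are the sets of anchors of the individual cells.

If $C_s$ has anchors, choose an anchor $s^*$ that minimizes the least $\tau\in\mathcal T$ for which $C_s\setminus\{s^*\}$ is $\tau$-fast. Otherwise put $s^*=s$. Let $A=\{s^*:s\in X\}$. Then $|A|=|X|$, which proves (a).

Let $E$ be the exit time from $C_s$. We claim that every anchor $v$ of $C_s$ satisfies
$$\mathbb P_s(H_v<E)\ge\tfrac34,\qquad\mathbb P_v(H_s<E)\ge\tfrac34.\tag{14}$$
This is trivial if $v=s$ or $C_s=V$. Otherwise, splitting the time spent at $s$ at $H_v$ gives
$$R\bigl(s,(V\setminus C_s)\cup\{v\}\bigr)=\bigl(1-\mathbb P_s(H_v<E)\,\mathbb P_v(H_s<E)\bigr)R(s,V\setminus C_s).$$
The left side is at most $2r_{\tau_*}(s)$ by (9), so (13) proves (14). Passing through $s$, we get for every anchor $v$
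$$\mathbb P_v(H_{s^*}<E)\ge9/16>1/2.\tag{15}$$

For (b), start at $v$ and run the walk until it meets $X$, at $s$ say. If $s^*\ne s$, continue until it meets $s^*$ or leaves $C_s$. The expected times spent at $v$ in these two stages are at most $R(v,X)$ and $2r_{\tau_*}(v)$, by (3) and (9). By (14), the walk has met $A$ by the end with probability at least $3/4$. Thus
$$R(v,A)\le1026\,r_{\tau_*}(v)+\tfrac14R(v,A),$$
which gives (b).

For (c), wait until the walk first visits the support of $\epsilon$. It is then at an anchor, and it visits $\epsilon$-mass at most 1 before leaving that cell. By (15), it leaves the cell before meeting $A$ with probability at most $1/2$. Hence $\operatorname{ex}(\epsilon,A)\le1+\frac12\operatorname{ex}(\epsilon,A)$.

*Step 5: comparison with $O$.* Fix $\tau\le\tau_*$ in $\mathcal T$. Call a cell *bad* if $C_s\setminus O$ is not $\tau$-fast. By Theorem 2(c), there are at most $n_O(\tau/96)\le N(\tau)$ bad cells. Every other cell meets $O$, since otherwise (9) would contradict (13).

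Let $O_\tau$ consist of the vertices of $O$ that lie in a cell which is not bad and contains no other vertex of $O$. They are anchors of distinct cells, so $\mathbf 1_{O_\tau}\in\mathcal D$. Each remaining cell that is not bad contains at least two vertices of $O$. Therefore
$$k\ge|O_\tau|+2\bigl(|A|-N(\tau)-|O_\tau|\bigr).$$
It follows that $|O\setminus O_\tau|\le k-|O_\tau|\le2b+2N(\tau)$.

Finally, let $v\in O_\tau\cap C_s$. By the choice of $s^*$, the set $C_s\setminus\{s^*\}$ is $\tau$-fast. Run the walk from $v$ until it meets $s^*$ or leaves $C_s$. Equations (9) and (15) give $R(v,A)\le2r_\tau(v)+\frac12R(v,A)$, which completes (d). ∎

### Proof of Theorem 5

We may assume $y\ne0$. Write $\psi_B^y(x)=\sum_vy(v)\mathbb P_x(H_v<H_B)$. We first make this small on average.

Start the walk from the distribution $y/\|y\|_1$. Let $Y_B$ be the fraction of the mass of $y$ visited before $H_B$, and put $e(B)=\mathbb EY_B$. This number can be computed by solving linear systems.

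Fix a trajectory. List the normalized masses of the vertices visited before $H_B$ as $u_1,\dots,u_l$, in order of first visit. Adding the $i$th of these vertices to $B$ reduces $Y_B$ by $\sum_{j\ge i}u_j$. So a vertex drawn from $y/\|y\|_1$ gives an expected reduction of
$$\sum_iu_i\sum_{j\ge i}u_j\ge Y_B^2/2.$$
By Jensen's inequality, the best vertex in the support of $y$ reduces $e(B)$ by at least $e(B)^2/2$. Since $e(\emptyset)=1$, after $t\ge0$ greedy steps we have $e(B)\le2/(t+2)$. Equivalently, the $y$-weighted average of $\psi_B^y$ is at most $2\|y\|_1/(t+2)$.

We now pass from the average to the maximum. Put $y_0=y$. While $y_i\ne0$, let $B_i$ be the result of $\lfloor b/2^{i+1}\rfloor$ greedy steps for $y_i$. Let $y_{i+1}$ be the restriction of $y_i$ to the vertices where
$$\psi^{y_i}_{B_i}>\theta_i:=16\cdot2^i\|y_i\|_1/b .$$
The weighted average is at most $\theta_i/4$, so Markov's inequality gives $\|y_{i+1}\|_1\le\|y_i\|_1/4$. Thus $\theta_i\le16\cdot2^{-i}\|y\|_1/b$. The support shrinks in every round, so there are at most $n$ rounds.

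The function $\psi_{B_i}^{y_i-y_{i+1}}$ is at most $\theta_i$ on the support of $y_i-y_{i+1}$. By the strong Markov property at the first visit to this support, the same bound holds everywhere. The set $B=\bigcup_iB_i$ therefore has $|B|\le b$ and
$$\psi_B^y\le\sum_i\psi_{B_i}^{y_i-y_{i+1}}\le\sum_i\theta_i\le32\|y\|_1/b.\qquad∎$$

### Proof of Theorem 6

By Theorem 3(a), step 2 minimizes a convex Lipschitz function over a product of simplices. The function can be evaluated to any accuracy in polynomial time by matrix inversion and symmetric eigenvalue computation. So the ellipsoid method applies [24]. The other steps take polynomial time by Theorems 4 and 5. The output lies in $V_0$ and has size at most $|A|+b=k$.

Let $O$ meet the targets, and put $C_0=7\cdot10^5\cdot130\cdot1368$. We show that
$$n_S(C_0\tau)\le5N(\tau)\qquad\text{for all }\tau\in\mathcal T.\tag{16}$$

*Scales $\tau\ge\tau_*$.* By Theorem 4(a) and (d), the pair $\epsilon'=\mathbf 1_{O\setminus O_{\tau_*}}$, $\epsilon''=\mathbf 1_{O_{\tau_*}}$ is feasible in step 2. Its value is at most zero by Theorem 3(b). The computed vector $\epsilon=\epsilon'+\epsilon''$ thus satisfies $\phi_\tau(\epsilon)\le N(\tau)+1/4$ at all these scales.

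This vector is nonzero. Indeed, $\Lambda^\tau[0]$ is singular by (5), so $\phi_\tau(0)\ge1$, whereas $N(\tau_{\max})=0$.

Every eigenvalue of $\Lambda^\tau[\epsilon]$ below $1/48$ contributes more than $1/2$ to $\phi_\tau(\epsilon)$. Since their number is an integer,
$$\nu(\Lambda^\tau[\epsilon],1/48)\le2N(\tau).$$
Theorems 4(c) and 5 give $\operatorname{ex}(\epsilon,S)\le2+128$. This also holds when $b=0$, since then $\epsilon'=0$. Theorem 4(b) gives $R(v,S)\le1368\,r_\tau(v)$ on $V_0$. Theorem 3(c) now yields $n_S(C_0\tau)\le2N(\tau)$.

*Scales $\tau\le\tau_*/2$.* Here $b\le N(\tau)$ by Theorem 4(a), so $|O\setminus O_\tau|\le4N(\tau)$. Put $Y=S\cup O_\tau$. Vertices of $S$ contribute nothing to the exposure. Hence Theorem 4(c) and (d) give $\operatorname{ex}(\mathbf 1_Y,S)\le2$ and $R(v,S)\le4r_\tau(v)$ on $Y$. By Theorem 3(c) and (b),
$$n_S(C_0\tau)\le\nu(\Lambda^\tau[\mathbf 1_Y],1/48)\le n_Y(\tau).$$
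The matrix $K_Y-K_{Y\cup O}$ has rank at most $4N(\tau)$. Together with (1), this gives
$$n_Y(\tau)\le n_{Y\cup O}(\tau)+4N(\tau)\le n_O(\tau/60)+4N(\tau)\le5N(\tau).$$
This proves (16).

For each $i$, choose $\tau\in\mathcal T$ with $96t_i\le\tau<192t_i$. Then $N(\tau)\le i-1$. By (16), at most $5(i-1)$ singular values of $K_S$ exceed $192C_0t_i$. The theorem follows with $C=192C_0<10^{14}$. ∎

### Proof of Theorem 7

If $K_O=0$ for an admissible $O$, then $O$ contains the support of $w$. We cover this case by adding that support to the list whenever it is admissible.

Otherwise, write $\sigma_i=\sigma_i(K_O)$. For $2^l\le i<2^{l+1}$, let $t_i$ be the least power of two that is at least $\max(\sigma_{2^l},\sigma_1/n)$. Then $O$ meets these targets.

The entries of $G_O$ have polynomial bit length, so there are polynomially many possibilities for $t_1$. Given $t_1$, the targets are determined by a nonincreasing sequence of at most $\log_2n+1$ terms, each taking one of at most $\log_2n+2$ values. There are $O(n^2)$ such sequences. We run Algorithm 1 on all of them and list the outputs.

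A unitarily invariant norm is $\Phi(\sigma)$ for a norm $\Phi$ that is invariant under permutations and monotone on nonnegative vectors. Repeating each coordinate $d$ times and truncating to length $n$ increases $\Phi$ by a factor of at most $d$, by the triangle inequality. Similarly, $\Phi((\sigma_1/n)\mathbf 1)\le\Phi(\sigma)$.

Since $t_i\le2\sigma_{\lceil i/2\rceil}+2\sigma_1/n$, we get $\Phi(t)\le6\Phi(\sigma)$. By Theorem 6, the output for these targets satisfies
$$\|K_S\|\le5C\,\Phi(t)\le30C\|K_O\|.\qquad∎$$

### Proof of Theorem 8

Vertex cover is NP-hard on connected cubic graphs [25]. Take such a graph and a budget $k$ smaller than its number of vertices. Replace each edge by two oppositely directed paths of $\ell$ arcs. Let $P$ be the simple random walk on the result, and set $a(u,v)=\pi(u)P(u,v)$ and $w=\pi$.

The nonzero block of $K_S$ is similar to $(I-P[V\setminus S])^{-1}$. Its spectral radius is $1/(1-\varrho)$, where $\varrho$ is the spectral radius of $P[V\setminus S]$.

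A vertex cover meets every directed cycle. So if a cover of size $k$ exists, it has $\varrho=0$ and objective value 1.

Suppose instead that no such cover exists, and let $|S|\le k$. Move each subdivision vertex of $S$ to an endpoint of its original edge. The resulting set leaves some edge uncovered, so $S$ misses the cycle of length $2\ell$ belonging to that edge. The transition probabilities around this cycle have product $1/9$. Hence $\varrho\ge3^{-1/\ell}$, and the objective is at least
$$\frac1{1-3^{-1/\ell}}\ge\frac{\ell}{\ln3}.$$

For $\ell=1$, the graph is undirected, $K_S$ is positive semidefinite, and the left side equals $3/2$. This proves (a). Taking $\ell$ to be a sufficiently large constant proves (b). ∎
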